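\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Flip}{\mathcal{F}_{\mathrm{lip}}}
\newcommand{\Fmon}{\mathcal{F}_{\mathrm{mon}}}
\newcommand{\Flin}{\mathcal{F}_{\mathrm{lin}}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The cost of delay in sequential treatment allocation\\ with individual risk attitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential treatment allocation when every individual has a separate welfare function of the first $q$ moments of the outcome, and outcomes are observed with a delay of $m$ assignments or in batches of size $m$. With $K$ treatments and $n\geq Km$ individuals the minimax regret is shown to be of order $\sqrt{Kn}+m+K^{1-1/(3p)}m^{2/3}$, with no logarithmic factors. Here $p=q$ for Lipschitz, $p=q-1$ for monotone and $p=(q-1)/2$ for linear welfare functions. Hence the rate $\sqrt{Kn}+m$ for a common welfare function extends to individual ones if and only if $p\leq 1$. It fails by a power of $K$ as soon as there are two, three and four moments, respectively. Our policy studies treatments that are known to be inferior for the current individual on behalf of later ones. We also bound from below the cost of refraining from this.
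\end{abstract}

\section{Introduction}
A doctor who chooses among several drugs for a stream of patients does not face the same problem with each of them, even if the drugs act on all of them alike. One patient accepts an erratic response in return for a better average, another wants a predictable response, and a third mainly fears a rare bad outcome. The same goes for job seekers who are offered training programs with uncertain effects on earnings. In both examples outcomes take time to materialize, and the risk attitudes of one cohort may be quite different from those of the next.

\citet{KT} let the welfare of a treatment be a Lipschitz function of the mean and the variance of its outcome. One such function is used for everybody. Their Theorem 4.1 shows that delay is then cheap. If $n$ individuals arrive one by one, there are $K\leq n$ treatments, and outcomes are delayed by $m$ assignments, then expected regret is at most of order
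\begin{align}
\sqrt{Kn\log K}+m. \label{eq:KT}
\end{align}
The delay is paid for once, however many treatments there are. They also point out that higher moments can be added without essential changes. We ask how far a guarantee like (\ref{eq:KT}) can be strengthened, by requiring that every individual be treated well according to that individual's own welfare function.

Our first contribution is a lower bound which marks the limit. For Lipschitz functions of the mean and the variance and $n\geq Km$, every policy has a worst case regret of order at least
\begin{align}
\sqrt{Kn}+m+K^{5/6}m^{2/3}. \label{eq:56}
\end{align}
For $m=K^2$ and $n=K^3$ this is $K^{13/6}$, while (\ref{eq:KT}) is $K^2\sqrt{\log K}$. The reason is that a new cohort may care about treatments which nobody has wanted so far. Its own outcomes arrive too late to be of use to it. The policy maker must therefore either treat the cohort on little information, or collect the information in advance from people who would have preferred something else.

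Second, we construct a policy which attains (\ref{eq:56}) up to a constant. More generally, we find the minimax regret for any number of moments and for three classes of welfare functions. It depends on the class through a single exponent, which describes how many distinctly different treatments can each be best for somebody. When the exponent is at most one, (\ref{eq:KT}) carries over to individual welfare functions, and for $n\geq Km$ its logarithm can be removed as well. When it exceeds one, a power of $K$ is lost. The number of moments now matters. If individuals attach linear weights to the mean, the variance and the third moment, their differences cost nothing. If they also weigh the fourth moment, their differences can cost a factor $K^{1/9}$.

Finally, we examine two features of the solution. Our policy sometimes assigns a treatment which the data have already shown to be inferior for the person who receives it. We prove that policies which begin by taking turns and never make such assignments lose a further power of $K$. We also show that the loss is due to the order of arrival: if welfare functions are drawn independently from a fixed population, (\ref{eq:KT}) is attainable for any number of moments.

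\subsection{Related literature}
Regret as a criterion for treatment choice from a given sample was developed by \citet{Manski}. In the sequential setting, targets other than the mean have been studied by \citet{Sani}, \citet{KT} and \citet{Cassel}. \citet{KPV} obtain minimax rates for general functionals of the outcome distribution, and \citet{KPVcov} add covariates. In these papers the outcome distribution may differ between individuals, but the functional by which it is judged does not. We consider the opposite case.

When all individuals have the same objective, delay is known to affect stochastic bandits additively, see \citet{Joulani}. \citet{Lancewicki} obtain an additive term which does not depend on the number of arms, and \citet{Schlisselberg} treat linear bandits with a fixed action set. Batched observations are analyzed by \citet{PRCS} and \citet{Gao}.

Our problem is also related to models in which the objective changes while every observation remains informative for all objectives. These include sleeping bandits \citep{Kleinberg}, contextual bandits with cross-learning \citep{Balseiro} and multi-objective learning with changing preference vectors \citep{Wu}. Feedback is immediate in these papers, and regret grows like $\sqrt{n}$ up to logarithms. Our results for $m=1$ are of this familiar kind.

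The closest lower bound that we know of is due to \citet{Han}, who study batched linear contextual bandits with adversarial contexts. We borrow their idea of letting each batch ask a new question about the parameter. In our problem any treatment can be assigned to any individual, so the policy maker can prepare for later questions at a price. This price is determined by the geometry of the welfare functions, and it gives rise to the third term of (\ref{eq:56}). We are not aware of an earlier result with such a term. In the upper bound we use the idea of \citet{AB} that confidence levels can be relaxed as the sample of a treatment grows, and a device of \citet{Dudley} for covering convex surfaces.

Section \ref{sec:problem} describes the problem and the policy, Section \ref{sec:bounds} presents the regret bounds, and Section \ref{sec:conc} concludes. The proofs are collected in Section \ref{sec:app}.

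\section{The treatment problem with individual welfare functions}\label{sec:problem}
There are $K\geq 2$ treatments and $n\geq K$ individuals. Treatment $i$ gives individual $t$ the outcome $Y_t^{(i)}\in[0,1]$. The vectors $(Y_t^{(1)},\dots,Y_t^{(K)})$ are i.i.d.\ over $t$ with unknown distribution. Fix $q\geq 2$ and summarize treatment $i$ by the vector $\theta^{(i)}\in[-1,1]^q$ with entries
\begin{align*}
\theta^{(i)}_1=\E Y_t^{(i)},\qquad \theta^{(i)}_r=(-1)^{r+1}\,\E\big(Y_t^{(i)}-\theta_1^{(i)}\big)^r,\quad r=2,\dots,q.
\end{align*}
For $q=2$ this is $(\mu,-\sigma^2)$. The signs follow the usual preference for odd moments and aversion to even ones, cf.\ \citet{SH}.

Individual $t$ has a \textit{welfare function} $f_t:[-1,1]^q\to\mathbb{R}$ from a known class $\F$. The sequence $f_1,\dots,f_n$ is arbitrary, but it does not react to assignments or outcomes. The policy maker learns $f_t$ when individual $t$ arrives and then assigns a treatment $\pi_t$, possibly at random. Only the outcome of the assigned treatment is ever observed.

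Let $1\leq m\leq n$. With \textit{delay}, the outcome of individual $t$ is released just before individual $t+m$ is treated. With \textit{batches}, the individuals are divided into consecutive batches of size $m$, of which the last may be smaller, and outcomes are released at the end of each batch. In either case the outcomes of individuals $1,\dots,t-m$ are known when $t$ is treated. Our policy uses nothing else, so it also applies to batches of size at most $\overline{m}$ delayed by $D$ batches, with $m=\overline{m}(D+1)$. Our lower bounds are proved for batches, which reveal at least as much as delay does.

The \textit{regret} of a policy $\pi$ and the \textit{minimax regret} are
\begin{align*}
R_n(\pi)=\sum_{t=1}^n\Big(\max_{1\leq i\leq K}f_t(\theta^{(i)})-f_t(\theta^{(\pi_t)})\Big),
\qquad
\mathcal{R}(\F)=\inf_\pi\sup\E[R_n(\pi)].
\end{align*}
The supremum is over all outcome distributions and all $f_1,\dots,f_n\in\F$. Policies may depend on $n$, $m$, $K$ and $\F$.

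\subsection{Examples}
Let $\|\cdot\|$ be the Euclidean norm. We consider three nested classes and attach an exponent $p$ to each.
\begin{enumerate}
\item $\Flip$ consists of all $f$ with $|f(\theta)-f(\theta')|\leq\|\theta-\theta'\|$, and $p=q$. For $q=2$ this is, up to scaling, the class of \citet{KT}.
\item $\Fmon$ consists of the $f\in\Flip$ which are nondecreasing in every argument, and $p=q-1$. After scaling it contains the Sharpe ratio $\mu/\sigma$ when variances are bounded away from zero.
\item $\Flin$ consists of the functions $f(\theta)=\langle u,\theta\rangle$ with $\|u\|\leq 1$ and $u$ having nonnegative entries, and $p=(q-1)/2$. After scaling it contains $\mu-\frac{\alpha}{2}\sigma^2$ with an individual coefficient of risk aversion $\alpha$ from a bounded range.
\end{enumerate}
From now on $\F$ is one of these classes. The meaning of $p$ is that the individuals can always be sorted into $O(g^{-p})$ groups, within which everybody's best treatment is within $g$ of optimal for everybody else (Lemma \ref{lem:cells}).

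\subsection{The anticipating treatment policy}
The policy studies a treatment more precisely than the current individual needs, provided that the treatment is not too bad for that individual. It then has good estimates ready when somebody with similar preferences arrives.

Let $\hat\theta^{(i)}(s)$ be the sample version of $\theta^{(i)}$ computed from the first $s$ outcomes of treatment $i$. The vector $\theta$ is a polynomial function of the raw moments, and hence a Lipschitz function on $[0,1]^q$. By Hoeffding's inequality there is therefore a constant $A\geq1$, depending only on $q$, such that
\begin{align}
\P\Big(\|\hat\theta^{(i)}(s)-\theta^{(i)}\|>A\sqrt{x/s}\Big)\leq e^{-x}\qquad\text{for all }s\geq 1,\ x\geq 1. \label{eq:conc}
\end{align}

The policy has one tuning parameter $J$ with $1\leq J\leq\min(K,n/m)$, which is the number of different cohorts it prepares for. Put $\bar p=\max(p,1)$ and
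\begin{gather}
\rho=J^{-1/\bar p},\qquad \Lambda=1+\log(K/J),\qquad
\Psi=\sqrt{\Lambda Kn}+m+\big(\Lambda K\rho J^2m^2\big)^{1/3},\label{eq:Psi}\\
\delta=\Psi/n,\qquad \Delta=\Psi/(Jm).\nonumber
\end{gather}
Note that $\delta\leq\Delta$. For $l=0,1,\dots$ define a precision and a sample size by
\begin{align*}
\epsilon_l=2^{-l}\min\big(1,\Delta\rho^{-2/3}\big),\qquad s_l=\lceil\Lambda/\epsilon_l^2\rceil,
\end{align*}
and three margins by
\begin{align*}
w_l=A\epsilon_l\max(1,\epsilon_l/\Delta)^{1/4},\qquad
a_l=A\epsilon_l\max(1,\epsilon_l/\delta)^{1/4},\qquad
g_l=\rho\,(\epsilon_l/\Delta)^{3/2}1_{\{\epsilon_l>\Delta\}}.
\end{align*}
All three are nonincreasing in $l$, and $w_l\leq a_l$ and $g_l\leq 1$.

\vspace{0.4cm}
\noindent\textbf{Anticipating treatment policy:} We write $\hat\pi$ for the following rule.
\begin{enumerate}
\item Give the $K$ treatments in turn to the first $Ks_0+m-1$ individuals.
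\item For a later individual $t$, let the \textit{level} $l_i$ of treatment $i$ be the largest $l$ such that $i$ was assigned to at least $s_l$ of the individuals $1,\dots,t-m$. Put $\hat\theta^{(i)}=\hat\theta^{(i)}(s_{l_i})$ and
\begin{align}
V_t=\max_{1\leq i\leq K}\big(f_t(\hat\theta^{(i)})-w_{l_i}\big). \label{eq:V}
\end{align}
\item Call $i$ \textit{promising} if $f_t(\hat\theta^{(i)})+a_{l_i}+g_{l_i}\geq V_t$. Call $i$ \textit{open} if it was assigned to fewer than $s_{l_i+1}$ of the individuals $1,\dots,t-1$, and \textit{waiting} otherwise.
\item If some treatment is both open and promising, assign such a treatment of lowest level. We call this an \textit{exploratory} assignment. Otherwise assign a maximizer in (\ref{eq:V}).
\end{enumerate}
\vspace{0.2cm}

The benchmark $V_t$ is pessimistic, because an overrated treatment may be assigned $m$ times before the mistake comes to light. The margin $a_l$ is an ordinary allowance for estimation error. The margin $g_l$ is the anticipating part, and it can be far larger than the estimation error. The policy does not compute any grouping of the individuals. Groups appear only in its analysis.

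\section{Upper and lower bounds on regret}\label{sec:bounds}
Define
\begin{align}
J_0=\min(K,n/m),\qquad
\Phi=\sqrt{Kn}+m+\big(Km^2J_0^{\,2-1/p}\big)^{1/3}. \label{eq:Phi}
\end{align}
In all statements, $c$ and $C$ are positive constants which depend only on $q$.

\begin{theorem}\label{thm:upper}
For all outcome distributions and all $f_1,\dots,f_n\in\F$, the anticipating treatment policy with $J=J_0$ satisfies
\begin{align*}
\E[R_n(\hat\pi)]\leq C\,\Phi\sqrt{1+\log(K/J_0)}.
\end{align*}
\end{theorem}

The square root equals one when $n\geq Km$. For $m=1$ the bound is $C\sqrt{Kn}$, so without delay individual welfare functions are no harder to serve than the mean alone. The next result shows that none of the terms of $\Phi$ can be avoided.

\begin{theorem}\label{thm:lower}
For every policy $\pi$ there are an outcome distribution and $f_1,\dots,f_n\in\F$ such that
\begin{align*}
\E[R_n(\pi)]\geq c\,\Phi.
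\end{align*}
This remains true if the policy maker is told the entire sequence $f_1,\dots,f_n$ in advance.
\end{theorem}

To see where the third term comes from, let $n=Km$ and arrange the treatments in $K/2$ pairs. Each pair is the favorite of one batch, and its two members differ by $\Delta$. The class $\F$ leaves room to make all other pairs worse for that batch by an amount $\rho$ of order $K^{-1/p}$. Not knowing the better member of the pair when the batch arrives costs about $m\Delta$. Finding out beforehand takes about $\Delta^{-2}$ assignments, each of which costs at least $\rho$. The two costs agree for $\Delta=(\rho/m)^{1/3}$, and adding over the pairs gives $K\rho^{1/3}m^{2/3}$.

\begin{corollary}\label{cor:rate}
If $n\geq Km$ then, with delay as well as with batches,
\begin{align*}
c\leq\frac{\mathcal{R}(\F)}{\sqrt{Kn}+m+K^{1-\frac{1}{3p}}\,m^{2/3}}\leq C.
\end{align*}
For given $K$, the supremum of $\mathcal{R}(\F)/(\sqrt{Kn}+m)$ over $m$ and $n\geq Km$ is of order one if $p\leq 1$ and of order $K^{(p-1)/(3p)}$ if $p>1$. This order is attained at $m=K^2$, $n=K^3$.
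\end{corollary}

For $n\geq Km$ our proofs also show that $\sqrt{Kn}+m$ is the minimax rate when everybody has the same $f\in\Flip$. Indeed, Lemma \ref{lem:cells} then holds with a single group, so that we may take $\bar p=1$, and the first two terms of the lower bound use only one welfare function. The ratio in the corollary is thus the price of individual risk attitudes. Table \ref{tab:price} lists it for up to four moments. Wherever the entry is a positive power of $K$, no policy can extend (\ref{eq:KT}) to individual welfare functions.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $q=2$ & $q=3$ & $q=4$\\
\midrule
Linear & $1$ & $1$ & $K^{1/9}$\\
Monotone & $1$ & $K^{1/6}$ & $K^{2/9}$\\
Lipschitz & $K^{1/6}$ & $K^{2/9}$ & $K^{1/4}$\\
\bottomrule
\end{tabular}
\caption{\small Order of the largest factor by which individual welfare functions raise the minimax regret when $n\geq Km$.}
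\label{tab:price}
\end{table}

\subsection{Ethical considerations}
The policy of \citet{KT} assigns the treatments in turn and drops a treatment once it is significantly worse than another one. A policy maker may wish to keep this protection and apply it to each individual separately. Let $S_i$ be the number of outcomes of treatment $i$ that have been released when $t$ is treated. For data arriving in batches of size $m\geq K$, call a policy \textit{$z$-cautious} if it assigns the treatments in turn in the first batch, and afterwards never gives individual $t$ a treatment $i$ such that
\begin{align*}
f_t\big(\hat\theta^{(i')}(S_{i'})\big)-f_t\big(\hat\theta^{(i)}(S_i)\big)>z\big(S_i^{-1/2}+S_{i'}^{-1/2}\big)\qquad\text{for some }i'.
\end{align*}
Customary confidence bounds have $z$ of order $\sqrt{\log n}$. A policy which starts by taking turns and then maximizes the upper confidence bound $f_t(\hat\theta^{(i)}(S_i))+zS_i^{-1/2}$ is also $z$-cautious.

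\begin{theorem}\label{thm:cautious}
Let $K\leq m\leq n/2$ and $z\geq\sqrt{\log n}$. For every $z$-cautious policy $\pi$ there are an outcome distribution and $f_1,\dots,f_n\in\F$ such that
\begin{align*}
\E[R_n(\pi)]\geq c\sqrt{Km}\,\min\Big(K,\ \frac nm,\ \Big(\frac{m}{z^2K}\Big)^{p/2}\Big).
\end{align*}
\end{theorem}

Take $p=2$, $m=K^2$, $n=K^3$ and $z$ of order $\sqrt{\log n}$. A cautious policy then has worst case regret of order at least $K^{5/2}/\log K$, against the minimax regret $K^{13/6}$. With a common welfare function, a treatment that is clearly inferior today is of no use tomorrow either. With individual welfare functions it may be the favorite of a later cohort, and protecting the present cohort can be expensive.

\subsection{Individuals arriving in random order}
The lower bounds above use cohorts of different composition. Some feature of this kind is necessary.

\begin{theorem}\label{thm:iid}
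Let $f_1,\dots,f_n$ be i.i.d.\ draws from an unknown distribution on $\Flip$, independent of the outcomes. Then the anticipating treatment policy with $J=1$ satisfies
\begin{align*}
\E[R_n(\hat\pi)]\leq C\big(\sqrt{Kn\log K}+m\big).
\end{align*}
\end{theorem}

For $J=1$ all the margins $g_l$ vanish. In a stable population the policy maker waits for the outcomes of all relevant treatments at the same time, and there is no need to anticipate.

\section{Conclusions}\label{sec:conc}
We have determined how far the regret guarantee for risk sensitive treatment allocation with delayed outcomes extends to individuals with different risk attitudes. It extends fully to monotone functions of the mean and the variance, to linear functions of three moments, and to any Lipschitz functions that arrive in random order. In the remaining cases considered here, delay interacts with the number of treatments and a term of order $K^{1-1/(3p)}m^{2/3}$ appears. The bounds agree up to constants when there are at least $K$ batches or delay periods. With fewer they differ by a factor of at most $\sqrt{1+\log K}$, and we have not closed this gap. We have also not treated welfare functions that react to interim results.

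\section{Appendix}\label{sec:app}
The constants $c$ and $C$ depend only on $q$ and need not be the same at each occurrence. We write $x_+=\max(x,0)$, coordinatewise for vectors. Since $\pi_t$ is independent of the potential outcomes of individual $t$, we may assume that each treatment has an infinite i.i.d.\ list of outcomes which are used in order. Then $\hat\theta^{(i)}(s)$ is defined for every $s$.

\subsection{Proof of Theorems \ref{thm:upper} and \ref{thm:iid}}
Let $i_t$ denote a best treatment for individual $t$ and put $\theta_t^*=\theta^{(i_t)}$. For a fixed sequence of welfare functions these are not random. We begin with the property of $\F$ that the upper bound uses.

\begin{lemma}\label{lem:cells}
Fix the outcome distribution and $f_1,\dots,f_n\in\F$. One can choose best treatments $i_t$ and partitions $\mathcal{P}(g)$, $0<g\leq1$, of $\{1,\dots,n\}$ with the following properties. The partition $\mathcal{P}(g)$ has at most $Cg^{-p}$ groups, it refines $\mathcal{P}(g')$ whenever $g\leq g'$, and
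\begin{align}
f_t(\theta_t^*)-f_t(\theta_{t'}^*)\leq g\qquad\text{for $t,t'$ in the same group of }\mathcal{P}(g).\label{eq:cell}
\end{align}
\end{lemma}

\begin{proof}
We use the nested grids of half-open dyadic cubes. For $\Flip$, let $h$ be the largest power of two not exceeding $g/\sqrt q$, and group the individuals by the cube of side $h$ which contains $\theta_t^*$. This gives (\ref{eq:cell}) with at most $Cg^{-q}$ groups.

Call a set an antichain if none of its points exceeds another one strictly in every coordinate. An antichain meets at most one of any two cubes that differ by a translation along $(1,\dots,1)$. Hence an antichain in $[-2,2]^q$ meets at most $Ch^{-(q-1)}$ cubes of side $h\leq 1$.

For $\Fmon$, let $i_t$ be a best treatment whose parameter has the largest sum of coordinates. A parameter strictly above $\theta_t^*$ in every coordinate would also be best and have a larger sum. Thus the $\theta_t^*$ form an antichain, and the grouping above has at most $Cg^{-(q-1)}$ groups.

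For $\Flin$, write $f_t=\lambda_t\langle u_t,\cdot\rangle$, where $0\leq\lambda_t\leq1$ and $u_t$ is a unit vector with nonnegative entries. Let $i_t$ maximize $\langle u_t,\theta^{(i)}\rangle$ and put $y_t=\theta_t^*+u_t$, as in \citet{Dudley}. Then $\langle u_t,y_t\rangle\geq\langle u_t,y_{t'}\rangle$ for all $t,t'$, so the $y_t$ form an antichain. Since $\langle u_{t'},\theta_t^*-\theta_{t'}^*\rangle\leq0$ and $4\langle x,x'\rangle\leq\|x+x'\|^2$,
\begin{align*}
f_t(\theta_t^*)-f_t(\theta_{t'}^*)\leq\langle u_t-u_{t'},\theta_t^*-\theta_{t'}^*\rangle\leq\|y_t-y_{t'}\|^2/4.
\end{align*}
Group the individuals by the cube of side $h$ which contains $y_t$, where $h$ is the largest power of two not exceeding $\sqrt{g/q}$. This gives (\ref{eq:cell}) with at most $Cg^{-(q-1)/2}$ groups.
\end{proof}

We next record some properties of the policy. If treatment $i$ is waiting at level $l$ at time $t$, then its level is at least $l+1$ from time $t+m$ on. Consequently,
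\begin{align}
\text{for each $i$ and $l$, treatment $i$ is waiting at level $l$ at no more than $m$ times.}\label{eq:wait}
\end{align}
Let $e_{i,l}=\|\hat\theta^{(i)}(s_l)-\theta^{(i)}\|$. Since $s_l\epsilon_l^2\geq\Lambda\geq1$, inequality (\ref{eq:conc}) gives
\begin{align}
\P(e_{i,l}>A\epsilon_ly)\leq e^{-\Lambda y}\quad\text{for }y\geq1,\qquad \E[e_{i,l}^r]\leq C\epsilon_l^r\quad\text{for }r=1,2,3.\label{eq:tail}
\end{align}
Call treatment $i$ \textit{$l$-reliable} if $e_{i,k}\leq a_k$ for all $k\leq l$. Call a time $t$ after step 1 of the policy \textit{$l$-quiet} if $V_t<f_t(\theta_t^*)$ and no treatment of level at most $l$ is both open and promising. Call $t$ \textit{$l$-critical} if it is $l$-quiet, $i_t$ has level $l$ at time $t$, and $i_t$ is $l$-reliable. Let $W_l$ be the number of $l$-critical times.

At an $l$-critical time, $f_t(\hat\theta^{(i_t)})+a_l\geq f_t(\theta_t^*)>V_t$. So $i_t$ is promising and therefore not open:
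\begin{align}
\text{if $t$ is $l$-critical, then $i_t$ is waiting at level $l$ at time $t$.}\label{eq:crit}
\end{align}

\begin{lemma}\label{lem:master}
For any $1\leq J\leq\min(K,n/m)$, any fixed $f_1,\dots,f_n\in\Flip$ and any choice of best treatments,
\begin{align*}
\E[R_n(\hat\pi)]\leq C\Psi+2\sum_{l\geq0}w_l\E[W_l].
\end{align*}
\end{lemma}

\begin{proof}
No individual loses more than $2\sqrt q$, so we may assume $\Psi\leq n$. Then (\ref{eq:Psi}) implies
\begin{align}
\Lambda K\leq\Psi,\qquad \Lambda K/\delta\leq\Psi,\qquad \Lambda K\rho/\Delta^2\leq\Psi,\qquad n\delta=Jm\Delta=\Psi.\label{eq:budget}
\end{align}
Since $s_0\leq2\Lambda\max(1,\rho^{4/3}/\Delta^2)$ and $\rho\leq1$, the regret from step 1 is at most $2\sqrt q(Ks_0+m)\leq C\Psi$.

For a later individual, split the regret as
\begin{align}
\big(f_t(\theta_t^*)-V_t\big)+\big(V_t-f_t(\theta^{(\hat\pi_t)})\big).\label{eq:split}
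\end{align}
Consider the second part, and let $\hat\pi_t=i$ have level $k$. If the assignment is exploratory, $i$ is promising and the second part is at most $a_k+g_k+e_{i,k}$. Otherwise $i$ attains the maximum in (\ref{eq:V}), and the second part is at most $(e_{i,k}-w_k)_+$. In that case $i$ is promising, so it must be waiting.

If $i_t$ has level $l$, the first part of (\ref{eq:split}) is at most $w_l+e_{i_t,l}$. Define
\begin{align*}
U_i=\sum_{k\geq0}1_{\{e_{i,k}>a_k\}}\Big(a_k+\sum_{l\geq k}e_{i,l}\Big).
\end{align*}
When the first part is positive, one of the following holds.
\begin{enumerate}
\item[(a)] Treatment $i_t$ is not $l$-reliable. Then $w_l+e_{i_t,l}\leq U_{i_t}$, because $w_l\leq a_l\leq a_k$ for $k\leq l$.
\item[(b)] Treatment $i_t$ is $l$-reliable and the assignment is exploratory at a level $k\leq l$. Then $w_l+e_{i_t,l}\leq2a_k$.
\item[(c)] Time $t$ is $l$-critical. Then $w_l+e_{i_t,l}\leq2w_l+(e_{i_t,l}-w_l)_+$, and $i_t$ is waiting by (\ref{eq:crit}).
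\end{enumerate}
Let $n_{i,l}$ be the number of exploratory assignments of $i$ at level $l$. Adding over $t$ and using (\ref{eq:wait}), the regret after step 1 is at most
\begin{align}
\sum_{i,l}n_{i,l}(3a_l+g_l+e_{i,l})+2m\sum_{i,l}(e_{i,l}-w_l)_++\sum_{t=1}^nU_{i_t}+2\sum_lw_lW_l.\label{eq:four}
\end{align}
We show that each of the first three terms has expectation at most $C\Psi$. The series below are all bounded by using that $\epsilon_l$ is geometric with ratio $1/2$.

For the first term, note that $n_{i,l}\leq s_{l+1}\leq5\Lambda/\epsilon_l^2$ and $\sum_{i,l}n_{i,l}\leq n$. Since $a_l\leq A\delta$ when $\epsilon_l\leq\delta$,
\begin{align*}
\sum_{i,l}n_{i,l}a_l&\leq An\delta+\frac{5A\Lambda K}{\delta}\sum_{l:\,\epsilon_l>\delta}(\epsilon_l/\delta)^{-3/4}\leq C\Psi,\\
\sum_{i,l}n_{i,l}g_l&\leq\frac{5\Lambda K\rho}{\Delta^2}\sum_{l:\,\epsilon_l>\Delta}(\epsilon_l/\Delta)^{-1/2}\leq C\Psi,
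\end{align*}
by (\ref{eq:budget}). The inequality $x\leq\delta+\min(x,x^3/\delta^2)$ for $x\geq0$, together with (\ref{eq:tail}), gives
\begin{align*}
\E\sum_{i,l}n_{i,l}e_{i,l}\leq n\delta+C\Lambda K\sum_l\min\big(1/\epsilon_l,\ \epsilon_l/\delta^2\big)\leq n\delta+C\Lambda K/\delta\leq C\Psi.
\end{align*}

For the second term, put $y_l=\max(1,\epsilon_l/\Delta)^{1/4}$. Integrating (\ref{eq:tail}) and using $\Lambda y_l\geq\Lambda-1+y_l$,
\begin{align*}
\E(e_{i,l}-w_l)_+\leq A\epsilon_le^{-\Lambda y_l}\leq A\frac JK\,\epsilon_le^{-y_l}.
\end{align*}
As $\sum_l\epsilon_le^{-y_l}\leq C\Delta$, the second term has expectation at most $CJm\Delta=C\Psi$.

For the third term, put $y_k'=\max(1,\epsilon_k/\delta)^{1/4}$. By (\ref{eq:tail}), the $L^2$-norm of $a_k+\sum_{l\geq k}e_{i,l}$ is at most $Ca_k$, and $\P(e_{i,k}>a_k)\leq e^{-y_k'}$. The Cauchy--Schwarz inequality yields
\begin{align*}
\E[U_i]\leq C\sum_k\epsilon_ky_k'e^{-y_k'/2}\leq C\delta.
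\end{align*}
Since $i_t$ is not random, the third term has expectation at most $Cn\delta=C\Psi$.
\end{proof}

By (\ref{eq:wait}) and (\ref{eq:crit}), the delay is paid for at most once per treatment and level. The next lemma shows that the margins $g_l$ reduce this to once per group and level.

\begin{lemma}\label{lem:count}
Let $f_1,\dots,f_n\in\F$ and choose the best treatments as in Lemma \ref{lem:cells}. If $\epsilon_l>\Delta$, then $W_l\leq Cmg_l^{-\bar p}$.
\end{lemma}

\begin{proof}
For $k\leq l$ we have $0<g_k\leq1$. Put $\mathcal{P}_k=\mathcal{P}(g_k)$. For $G\in\mathcal{P}_0$, let $\tau(G)$ be the first $0$-quiet time in $G$. For $k\geq1$ and $G\in\mathcal{P}_k$ contained in $G'\in\mathcal{P}_{k-1}$, let $\tau(G)$ be the first $k$-quiet time in $G$ which is at least $\tau(G')+m$. Set $\tau(G)=\infty$ if there is no such time.

We claim that if $t'\in G\in\mathcal{P}_k$ and $i=i_{t'}$ is $k$-reliable, then $i$ has level at least $k+1$ from time $\tau(G)+m$ on. The proof is by induction on $k$. Suppose that $\tau=\tau(G)$ is finite. At time $\tau$ the level of $i$ is at least $k$. For $k=0$ this holds for all treatments, and for $k\geq1$ it is the induction hypothesis applied to $G'$. Levels never decrease, so we may assume that the level is exactly $k$. By reliability, (\ref{eq:cell}) and the fact that $\tau$ is $k$-quiet,
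\begin{align*}
f_\tau(\hat\theta^{(i)})+a_k+g_k\geq f_\tau(\theta^{(i)})+g_k\geq f_\tau(\theta_\tau^*)>V_\tau.
\end{align*}
Thus $i$ is promising at a $k$-quiet time, and so it is waiting. This proves the claim.

Now let $t$ be $l$-critical and let $G_0\supseteq\dots\supseteq G_l$ be its groups. The claim shows that $t<\tau(G_l)+m$. Let $k$ be the smallest index with $t<\tau(G_k)+m$. Time $t$ is $l$-quiet and hence $k$-quiet, it belongs to $G_k$, and $t\geq\tau(G_{k-1})+m$ if $k\geq1$. Therefore $\tau(G_k)\leq t<\tau(G_k)+m$. Each group accounts for at most $m$ times in this way, and so
\begin{align*}
W_l\leq m\sum_{k\leq l}|\mathcal{P}_k|\leq Cm\sum_{k\leq l}g_k^{-\bar p}\leq Cmg_l^{-\bar p},
\end{align*}
where the last step uses $g_k=2^{3(l-k)/2}g_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $J=J_0$ and $x_l=\epsilon_l/\Delta$. By (\ref{eq:wait}) and (\ref{eq:crit}), $W_l\leq\min(Km,n)=Jm$ for every $l$. If $x_l>1$, then $w_l=A\Delta x_l^{5/4}$, and Lemma \ref{lem:count} gives $W_l\leq CJmx_l^{-3\bar p/2}\leq CJmx_l^{-3/2}$. Hence
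\begin{align*}
\sum_lw_lW_l\leq CJm\Delta\Big(\sum_{l:\,x_l\leq1}x_l+\sum_{l:\,x_l>1}x_l^{-1/4}\Big)\leq C\Psi,
\end{align*}
and Lemma \ref{lem:master} yields $\E[R_n(\hat\pi)]\leq C\Psi$. If $p\geq1$, then $\Psi\leq\sqrt\Lambda\,\Phi$. If $p<1$, then $\rho=1/J$, and the last term of $\Psi$ is
\begin{align*}
(\Lambda KJm^2)^{1/3}\leq(\Lambda Kn)^{1/3}m^{1/3}\leq\sqrt{\Lambda Kn}+m.
\end{align*}
In both cases $\Psi\leq2\sqrt\Lambda\,\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Let $i_t$ be the best treatment for $f_t$ with the smallest index. We apply Lemma \ref{lem:master} conditionally on $f_1,\dots,f_n$ and take expectations. For $J=1$ we have $\rho=1$, $\Lambda=1+\log K$ and $\Delta\geq1$. Thus $w_l=A2^{-l}$, and $\Psi\leq2(\sqrt{\Lambda Kn}+m)$ by the last display. Whether $i$ is waiting at level $l$ at time $t$ is determined by the assignments before $t$, and is therefore independent of $f_t$. By (\ref{eq:crit}) and (\ref{eq:wait}),
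\begin{align*}
\E[W_l]\leq\sum_{i=1}^K\P(i_1=i)\sum_t\P(i\text{ is waiting at level $l$ at time }t)\leq m.
\end{align*}
Hence $\sum_lw_l\E[W_l]\leq2Am$, and the theorem follows.
\end{proof}

\subsection{Proof of Theorems \ref{thm:lower} and \ref{thm:cautious} and Corollary \ref{cor:rate}}
In this subsection data arrive in batches, and the policy may know $f_1,\dots,f_n$. The symbols $J$, $\rho$ and $\Delta$ now denote parameters of the construction.

Consider distributions on $\{0,1/q,\dots,1\}$. Their probabilities are an affine bijective function of the first $q$ raw moments, and the raw moments and $\theta$ are polynomial functions of each other. Let $\theta^\circ$ belong to the uniform distribution. On a closed ball of some radius $r_0>0$ around $\theta^\circ$, every $\theta$ therefore belongs to a distribution $H_\theta$ whose probabilities are Lipschitz in $\theta$ and bounded away from zero. Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence gives, on this ball,
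\begin{align}
\KL(H_\theta,H_{\theta'})\leq C_0\|\theta-\theta'\|^2.\label{eq:KL}
\end{align}
The constants $r_0$ and $C_0$ depend only on $q$.

\begin{lemma}\label{lem:pack}
There is a constant $0<c_0\leq r_0/2$, depending only on $q$, with the following property. For every integer $J\geq1$ and $\rho=c_0J^{-1/p}$ there are points $\zeta_j$ with $\|\zeta_j-\theta^\circ\|\leq r_0/2$, unit vectors $v_j$ and functions $\phi_j\in\F$, $j=1,\dots,J$, such that
\begin{align*}
\phi_j(\zeta_j)-\phi_j(\zeta_{j'})\geq2\rho\quad(j'\neq j),\qquad
\phi_j(\zeta_j)-\phi_j(\zeta_j-\Delta v_j)=\Delta\quad(0\leq\Delta\leq\rho).
\end{align*}
\end{lemma}

\begin{proof}
For $\Flip$, take $J$ points of the ball of radius $r_0/2$ at mutual distances at least $cJ^{-1/q}$. Put $\phi_j(\theta)=-\|\theta-\zeta_j\|$ and $v_j=(1,0,\dots,0)$.

For $\Fmon$, take the points in the intersection of that ball with the hyperplane through $\theta^\circ$ orthogonal to $(1,\dots,1)$, at mutual distances at least $cJ^{-1/(q-1)}$. Put $\phi_j(\theta)=-\|(\zeta_j-\theta)_+\|$ and $v_j=(1,0,\dots,0)$. A vector $x$ whose entries add to zero satisfies $\|x_+\|\geq\|x\|/(2\sqrt q)$, which gives the first property.

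For $\Flin$, take unit vectors $v_j$ with nonnegative entries at mutual distances at least $cJ^{-1/(q-1)}$. Put $\zeta_j=\theta^\circ+r_0v_j/2$ and $\phi_j(\theta)=\langle v_j,\theta\rangle$. Then $\phi_j(\zeta_j)-\phi_j(\zeta_{j'})=r_0\|v_j-v_{j'}\|^2/4$.

The second property is immediate in each case.
\end{proof}

Given an integer $1\leq J\leq K/2$ and $0<\Delta\leq\rho$, we define a random treatment problem. Form $J$ disjoint blocks of $k=\lfloor K/J\rfloor\geq2$ treatments. In each block $j$, choose one treatment $I_j$ uniformly at random, independently across blocks. Give $I_j$ the parameter $\zeta_j$, and give the rest of the block the parameter $\zeta_j-\Delta v_j$. Treatments outside the blocks get the parameter $\zeta_1-\Delta v_1$. A treatment with parameter $\theta$ has outcome distribution $H_\theta$, and outcomes are independent across treatments.

By Lemma \ref{lem:pack} and the Lipschitz property, $I_j$ is the best treatment for an individual with welfare function $\phi_j$. This individual loses at least $\Delta$ from any other treatment, and at least $\rho$ from any treatment in another block. Below, $\P$ and $\E$ include the draw of $I_1,\dots,I_J$. A lower bound on $\E[R_n(\pi)]$ then holds for at least one realization of the draw.

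\begin{lemma}\label{lem:test}
Fix a policy, a sequence of welfare functions, a time $t$ and a block $j$. Let $N$ be the number of outcomes from block $j$ released before individual $t$ is treated. If $0\leq s\leq k/(100C_0\Delta^2)$, then
\begin{align*}
\P(\pi_t\neq I_j)\geq\tfrac13-\P(N>s).
\end{align*}
\end{lemma}

\begin{proof}
Modify the experiment so that, after the first $\lfloor s\rfloor$ assignments from block $j$, any further assignment from that block returns the outcome $0$. The original and the modified experiment lead to the same assignments until such an outcome is released. Hence the event $E=\{N\leq s,\ \pi_t=I_j\}$ has the same probability in both.

Let $\P'$ be the joint law of $I_1,\dots,I_J$, the assignments and the observed outcomes in the modified experiment. Let $\Q$ be the corresponding law when $I_j$, too, has parameter $\zeta_j-\Delta v_j$. Under $\Q$, the index $I_j$ is independent of the assignments. Thus $\Q(E)\leq1/k\leq1/2$, and the expected number of unmodified outcomes drawn from $I_j$ is at most $s/k$. The chain rule for the divergence and (\ref{eq:KL}) give $\KL(\Q,\P')\leq C_0\Delta^2s/k\leq1/100$. The squared Hellinger distance $\int(\sqrt{d\P'}-\sqrt{d\Q})^2$ is at most $\KL(\Q,\P')$, see \citet[Lemma 2.4]{Tsybakov}. By the triangle inequality in $L^2$,
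\begin{align*}
\P'(E)\leq\Big(\sqrt{\Q(E)}+\sqrt{\KL(\Q,\P')}\Big)^2\leq\big(2^{-1/2}+1/10\big)^2\leq2/3.
\end{align*}
Finally, $\P(\pi_t=I_j)\leq\P(E)+\P(N>s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to obtain each term of (\ref{eq:Phi}) separately.

First let $J=1$, so that $k=K$ and $\rho=c_0$, and let $f_t=\phi_1$ for all $t$. Take $\Delta=c\sqrt{K/n}$ with $c\leq c_0$ and $100C_0c^2\leq1$. Lemma \ref{lem:test} with $s=n$ gives $\E[R_n(\pi)]\geq n\Delta/3=c\sqrt{Kn}/3$. Taking instead $\Delta=c_0$ and $s=0$, and counting only the first batch, gives $\E[R_n(\pi)]\geq c_0m/3$.

For the third term let $J=\lfloor\min(K/2,n/m)\rfloor$. Then $J\geq1$, $J_0/4\leq J\leq J_0$ and $K/(2J)\leq k\leq K/J$. Put $\Delta=(\rho k/m)^{1/3}$, so that
\begin{align*}
Jm\Delta\geq c\big(Km^2J_0^{\,2-1/p}\big)^{1/3}.
\end{align*}
We show that the worst case regret is at least $cJm\Delta$. If $\Delta>\rho$, then $\rho<\sqrt{k/m}$ and so $\Delta<\sqrt{k/m}$. In this case $Jm\Delta\leq\sqrt{KJm}\leq\sqrt{Kn}$, and the bound already obtained suffices.

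Suppose that $\Delta\leq\rho$. For $j=1,\dots,J$, give everybody in batch $j$ the welfare function $\phi_j$. Give any remaining individuals $\phi_1$. Let $N_j$ be the number of assignments from block $j$ in batches $1,\dots,j-1$. Put $s=k/(100C_0\Delta^2)$ and $B=\sum_{j=1}^J\P(N_j>s)$. Lemma \ref{lem:test}, applied to each individual in the first $J$ batches, gives
\begin{align*}
\E[R_n(\pi)]\geq m\Delta\,(J/3-B).
\end{align*}
On the other hand, the assignments counted by $N_1,\dots,N_J$ are distinct, and each of them costs at least $\rho$. Since $\rho k/\Delta^2=m\Delta$,
\begin{align*}
\E[R_n(\pi)]\geq\rho sB=\frac{m\Delta B}{100C_0}.
\end{align*}
We use the former inequality if $B\leq J/6$ and the latter otherwise. Either way $\E[R_n(\pi)]\geq cJm\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
If $n\geq Km$, then $J_0=K$, and the first statement follows from Theorems \ref{thm:upper} and \ref{thm:lower}. For the second, note that
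\begin{align*}
K^{1-\frac1{3p}}m^{2/3}=K^{\frac{p-1}{3p}}(K^2m)^{1/3}m^{1/3}\leq K^{\frac{p-1}{3p}}(Kn)^{1/3}m^{1/3}\leq K^{\frac{p-1}{3p}}\max\big(\sqrt{Kn},m\big),
\end{align*}
with equality throughout when $m=K^2$ and $n=K^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cautious}]
Put $\eta=z\sqrt{2K/m}$ and
\begin{align*}
J=\Big\lfloor\min\Big(\frac K2,\ \frac nm-1,\ \Big(\frac{c_0}{7A\eta}\Big)^p\Big)\Big\rfloor.
\end{align*}
The first two entries of the minimum are at least one. If $J=0$, then $(m/(z^2K))^{p/2}\leq C$, and the claim follows from Theorem \ref{thm:lower} because $\Phi\geq\sqrt{Km}$. We may therefore assume $J\geq1$. Then $J$ is at least a constant times the minimum in the theorem, and $\rho=c_0J^{-1/p}\geq7A\eta$.

Use the random problem with $\Delta=c\sqrt{K/m}$, where $c\leq1$ and $200C_0c^2\leq1$. As $n\geq4$ we have $z\geq1$, so $\Delta\leq\rho$. Give everybody in batch $j+1$ the welfare function $\phi_j$, for $j=1,\dots,J$, and give all others $\phi_1$. Let $\mathcal{G}$ be the event that
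\begin{align*}
\|\hat\theta^{(i)}(s)-\theta^{(i)}\|\leq2Az/\sqrt s\qquad\text{for all $i$ and all }s\leq n.
\end{align*}
By (\ref{eq:conc}) with $x=4z^2$ and a union bound, $\P(\mathcal{G}^c)\leq Kn\cdot n^{-4}\leq1/6$.

After the first batch, every treatment has $S_i\geq\lfloor m/K\rfloor\geq m/(2K)$ released outcomes, so $zS_i^{-1/2}\leq\eta$. On $\mathcal{G}$, for an individual in batch $j+1$, the estimated welfare of $I_j$ exceeds that of any treatment in another block by at least $\rho-4A\eta>2\eta$. A $z$-cautious policy does not assign such a treatment. Hence, on $\mathcal{G}$, the only outcomes from block $j$ released before batch $j+1$ are those of the first batch. Their number is at most $s=2km/K\leq k/(100C_0\Delta^2)$. By Lemma \ref{lem:test}, every individual in batch $j+1$ misses $I_j$ with probability at least $1/3-1/6$. Therefore $\E[R_n(\pi)]\geq Jm\Delta/6=cJ\sqrt{Km}/6$.
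\end{proof}

\end{document}
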